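\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\leb}{\operatorname{leb}}
\newcommand{\dBL}{d_{\mathrm{BL}}}

\title{Flow Matching for Control-Affine Systems from Finitely Many Trajectories: Closed-Loop Guarantees without Uniqueness of the Averaged Flow}
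\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching builds a feedback for the control-affine system
\[
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x)
\]
by regressing sampled controls on sampled states. The exact regression function can generate non-unique trajectories. We show that suitable regressions on finitely many trajectories work in closed loop regardless.

(i) \emph{Measure transport.} Let the vector fields be locally Lipschitz with linear growth, the controls integrable, and the state marginals absolutely continuous at time zero and at almost every later time. Then Gaussian kernel regression, which does not use the vector fields, gives a well-posed closed loop whose marginals converge to the prescribed ones. The convergence is in total variation whenever the prescribed marginal has a density. For $C^{1,1}$ fields, bounded data and $L^1$-H\"older densities and fluxes, we obtain the minimax rate of density estimation and a bound for arbitrary regressors. A logarithmic rate in a weak metric survives if, after time zero, only the entropy is bounded. No choice of convolution kernel removes the absolute continuity hypothesis.

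(ii) \emph{Steering by noising and time reversal.} For $C^2$ fields with a known Lipschitz bound, we introduce a weighted regression on trajectories generated backward from a target. Finitely many samples of either randomized controls or Pontryagin extremals suffice to steer \emph{almost every} point of a compact set of steerable states to a given neighborhood of the target. For Lipschitz-in-state costs that are strongly convex and of quadratic growth in the control, the same feedback is nearly optimal outside a set of arbitrarily small measure. The system may be nonlinear and may have abnormal minimizers.
\end{abstract}

\section{Introduction}

Flow matching \cite{lipman,liu,albergo} reduces the construction of a vector field to a least-squares problem. Elamvazhuthi \cite{source} carried this idea over to control-affine systems
\begin{equation}\label{eq:sys}
\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x\in\Rd,\quad t\in I=[0,T].
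\end{equation}
One samples trajectories $X$ of \eqref{eq:sys} together with their controls $U$, and takes as feedback
\begin{equation}\label{eq:ideal}
u(t,x)=\E[\,U_t\mid X_t=x\,].
\end{equation}
The laws $\mu_t$ of $X_t$ then solve $\partial_t\mu_t+\nabla\cdot(f(\cdot,u(t,\cdot))\mu_t)=0$. Trajectories joining two given measures lead to a feedback for measure transport. Trajectories generated backward from a target lead to a feedback for steering. In \cite{source} the latter are produced by random controls, or by the Pontryagin maximum principle (PMP) with a random costate.

The theory in \cite{source} concerns the exact conditional expectation, and in general it gives only \emph{some} family of closed-loop solutions with the right marginals. There may be other solutions, and \cite{source} identifies this as the obstacle to a guarantee for applications. The PMP construction is shown there to be optimal only for linear systems with convex costs. Moreover, the controller that one actually runs is an estimate of \eqref{eq:ideal} from finitely many samples. This leads to two problems.

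\begin{problem}[Learning to transport]\label{prb1}
Given $N$ independent copies of $(X,U)$, and without knowing $f_0,\dots,f_m$, find a feedback with unique solutions whose closed-loop marginals converge to $\mu_t$ as $N\to\infty$.
\end{problem}

\begin{problem}[Learning to steer]\label{prb2}
Given finitely many trajectories generated backward from a target $\Omega$, find by regression a feedback that brings the steerable states near $\Omega$ at nearly optimal cost.
\end{problem}

We solve Problem \ref{prb1} for absolutely continuous marginals, and Problem \ref{prb2} up to small exceptional sets of initial states. Uniqueness for \eqref{eq:ideal} turns out to be unnecessary. Our proofs for the kernel methods never compare the learned feedback with \eqref{eq:ideal}.

Well-posed transport by feedback is known in several model-based settings. Examples are smooth positive densities for bracket-generating driftless systems on compact manifolds \cite{khesin}, and optimal transport without singular minimizers \cite{bb}. Recent work on sub-Riemannian flow matching \cite{lee} constructs training paths and tests them numerically. Error bounds for learned flows are mostly available in the unconstrained case $\dot x=u$. They depend exponentially on a Lipschitz constant \cite{benton}, assume derivative bounds on the learned field \cite{huang}, or use the link with kernel density estimation \cite{kunkel}. Regressing controls on states is also known as behavior cloning. In discrete time its error can grow exponentially with the horizon \cite{simchowitz}, and the positive results of \cite{simchowitz,zhang} assume a stabilizing demonstrator. We make no stability assumption.

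For Problem \ref{prb2}, nearly optimal discontinuous feedbacks are classical \cite{bressan}, and smooth approximations exist under regularity assumptions on the value function \cite{kunisch}. Training on backward-integrated extremals has been used in practice \cite{izzo}. LQR-trees \cite{tedrake} cover the steerable set by verified funnels and switch between local controllers. Our controller averages the open-loop controls of all the funnels that contain the state, even when they point in opposite directions.

\section*{Contributions}

\begin{enumerate}
\item \textbf{Closed-loop consistency with no assumption on the regression function.} Theorem \ref{thm:main} solves Problem \ref{prb1} for every locally Lipschitz system of linear growth and every trajectory law with integrable controls, provided $\mu_0$ and almost every $\mu_t$ have densities. It is a closed-loop analogue of universal consistency in regression \cite{stone}. With a simulator, a density for $\mu_0$ is enough for weak approximation (Corollary \ref{cor:jitter}). Without one, it is not enough for any convolution kernel (Proposition \ref{prop:singular}).

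\item \textbf{Rates.} For $C^{1,1}$ fields and bounded data, Theorem \ref{thm:rates} gives the error $(1+LT)N^{-s/(2s+d)}$ when densities and fluxes are $s$-H\"older in $L^1$, uniformly in time. The exponent is optimal. If only $\mu_0$ has this regularity and the entropy stays bounded, the error in a weak metric is $O(1/\sqrt{\log N})$. In the H\"older case with bounded control fields, Theorem \ref{thm:box} treats arbitrary regressors, with constants polynomial in $d$.

\item \textbf{Almost-everywhere steering and near optimality from finite data.} Under Assumption \ref{as:cost}, Theorems \ref{thm:sound} and \ref{thm:opt} treat Problem \ref{prb2} for both kinds of noising in \cite{source}. With probability tending to one exponentially in $N$, the states of a given compact steerable set that miss a given neighborhood of the target form a null set. Weighting by cost makes the feedback nearly optimal off a set of exponentially small measure. No rank condition is needed, and singular curves are allowed.
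\end{enumerate}

Several ingredients are borrowed. The first part rests on the commutator lemma of DiPerna and Lions \cite{dl} and on the $L^1$ theory of kernel estimates \cite{dg}. Gaining a square root by averaging over scales is an idea of Bresch and Jabin \cite{bj}. The second part uses Rantzer's density inequality \cite{rantzer}, the argument that Bohmian trajectories avoid nodes \cite{berndl}, exponential weights as in reward-weighted regression \cite{peters}, and a penalization argument of the kind behind \cite{rt,agrachev}.

\section{Flow Matching: From Conditional Expectations to Finite Samples}

\subsection{Smoothing in the unconstrained setting}

Let $G_h$ be the centered Gaussian density with covariance $h^2\mathrm{Id}$. If $\partial_t\mu_t+\nabla\cdot(v\mu_t)=0$, then $\mu_t*G_h$ is transported exactly by the smooth field $((v\mu_t)*G_h)/(\mu_t*G_h)$, however rough $v$ is \cite[Section 8.1]{ags}. This applies to empirical measures too. Under control constraints, however, the field averages velocities attached to different points, so it is generally not of the form $f(x,u)$.

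\subsection{Smoothing under control constraints}

We therefore average the controls. Given trajectory--control pairs $(X^j,U^j)$, $1\le j\le N$, set
\begin{equation}\label{eq:nw}
\hat\rho_t(x)=\frac1N\sum_{j=1}^NG_h(x-X^j_t),\qquad
\hat u(t,x)=\frac{\sum_jG_h(x-X^j_t)\,U^j_t}{\sum_jG_h(x-X^j_t)}.
\end{equation}
This is the Nadaraya--Watson estimate. It minimizes the empirical flow matching loss when Gaussian noise is added to the states, as in Algorithm \ref{alg1}.

\begin{algorithm}
\caption{Kernel Flow Matching for Measure Transport}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{Input:} pairs $(X^j,U^j)_{j\le N}$ and a bandwidth $h>0$.
\State With $Z$ a standard Gaussian vector, obtain $\hat u$ by solving
\[
\min_v\ \sum_{j=1}^N\int_I\E_Z\big|U^j_t-v(t,X^j_t+hZ)\big|^2\,dt.
\]
\State Draw $x(0)\sim\mu_0$ and run $\dot x=f(x,\hat u(t,x))$.
\State \textbf{Output:} the state $x(t)$, whose law is denoted by $\nu_t$.
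\end{algorithmic}
\end{algorithm}

Now $\hat\rho$ solves the closed-loop continuity equation only up to a residual. A term-by-term estimate of this residual loses a factor $1/h$. But the numerator and the denominator of $\hat u$ are built from the same trajectories, and their leading errors cancel sample by sample. What remains is a commutator, in which the derivative falls on the fields $f_i$ and not on the feedback.

\section{Notation and Preliminaries}

The control set $\UU\subseteq\R^m$ is nonempty, closed and convex. A pair $(\omega,u)$ is \emph{admissible} if $u\in L^1(I;\UU)$ and $\omega$ is an absolutely continuous solution of \eqref{eq:sys}. We add a zeroth control component equal to $1$, so that $f(x,u)=\sum_{i=0}^mu_if_i(x)$. The following assumption holds throughout.

\begin{assumption}\label{as:basic}
The fields $f_0,\dots,f_m$ are locally Lipschitz, and $|f_i(x)|\le M(1+|x|)$ for some $M$.
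\end{assumption}

We write $\|\cdot\|_1$ for both the $L^1$ norm and the total variation norm, and we identify absolutely continuous measures with their densities. Lebesgue measure is $\leb$, and $B_R$ is the ball of radius $R$ about the origin. The distance $\dBL(\mu,\nu)$ is the supremum of $\int\varphi\,d(\mu-\nu)$ over $|\varphi|\le1$, $\Lip\varphi\le1$. It metrizes weak convergence and is at most $\|\mu-\nu\|_1$. Matrices carry the operator norm.

The vectors $Z,Z'$ are standard Gaussians in $\Rd$, independent of each other and of everything else. We put
\[
H_h(z)=\big(d+|z|^2/h^2\big)G_h(z),\qquad\text{so that}\quad\|H_h\|_1=2d.
\]
For a random admissible pair $(X,U)$ with $\E\int_I|U_t|\,dt<\infty$, the \emph{fluxes} and their empirical versions are the signed measures
\[
q^i_t(A)=\E\big[U_{i,t}\one_A(X_t)\big],\qquad
\hat q^i_t=\frac1N\sum_{j=1}^NU^j_{i,t}\,\delta_{X^j_t},\qquad 0\le i\le m.
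\]
Thus $q^0_t=\mu_t$, and $q^i_t\ll\mu_t$ for almost every $t$.

A measurable feedback $v$ is \emph{well posed} if $b(t,x)=f(x,v(t,x))$ satisfies $|b(t,x)|\le c(t)(1+|x|)$ and is $c_R(t)$-Lipschitz on each $B_R$, with $c,c_R\in L^1(I)$. Every initial state then has a unique solution on $I$, and the flow maps $\Phi_t$ are locally bi-Lipschitz homeomorphisms.

A continuous function $\sigma_t(x)$ is \emph{regular} if $\nabla\sigma$ is jointly continuous and $\sigma_t=\sigma_0+\int_0^t\partial_s\sigma_s\,ds$, where $\partial_s\sigma$ is continuous in $x$ and is bounded on each ball by an integrable function of $s$. The chain rule holds for such functions along absolutely continuous curves. All the kernel sums below are regular.

\section{Analysis}

\subsection{Consistency}

For a locally Lipschitz field $g$ of linear growth and a finite signed measure $q$, define the commutator
\begin{align}
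\mathcal C_h[g,q](x)&=\nabla\cdot\big(g\,(q*G_h)\big)(x)-\nabla\cdot\big((gq)*G_h\big)(x)=\int c^g_h(x,y)\,dq(y),\nonumber\\
c^g_h(x,y)&=\Big[\nabla\cdot g(x)-\frac{\langle g(x)-g(y),x-y\rangle}{h^2}\Big]G_h(x-y).\label{eq:ker}
\end{align}

\begin{proposition}[Residual Identity]\label{prop:res}
For any admissible pairs $(X^j,U^j)_{j\le N}$ and any $h>0$, the feedback \eqref{eq:nw} is well posed, smooth in $x$ and $\UU$-valued. Almost everywhere on $I\times\Rd$,
\begin{equation}\label{eq:res}
\partial_t\hat\rho_t+\nabla\cdot\big(f(\cdot,\hat u(t,\cdot))\hat\rho_t\big)=\sum_{i=0}^m\mathcal C_h[f_i,\hat q^i_t].
\end{equation}
\end{proposition}

\begin{proof}
Write $\hat u=\sum_jp_jU^j_t$. The weights $p_j$ are positive, sum to one, and satisfy $\nabla p_j=h^{-2}p_j(X^j_t-\sum_kp_kX^k_t)$. Hence $\hat u\in\UU$, and $|\hat u|+|D_x\hat u|$ is at most a constant times the integrable function $\max_j|U^j_t|$. This gives well-posedness. For \eqref{eq:res}, note that $\hat u_i\hat\rho_t=\hat q^i_t*G_h$, while
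\[
\partial_t\hat\rho_t=-\frac1N\sum_j\big\langle f(X^j_t,U^j_t),\nabla G_h(\cdot-X^j_t)\big\rangle=-\sum_{i=0}^m\nabla\cdot\big((f_i\hat q^i_t)*G_h\big).\qedhere
\]
\end{proof}

We measure the roughness of $q$ at scale $a$ by the seminorm
\[
\Theta_a(q)=a\,\|\nabla(q*G_a)\|_1 .
\]
Part (a) of the next lemma is the Lipschitz case of the commutator lemma of \cite{dl}.

\begin{lemma}[Commutator Estimates]\label{lem:comm}
Let $g$ be globally Lipschitz.
\begin{enumerate}
\item[(a)] We have $|c^g_h(x,y)|\le\Lip(g)H_h(x-y)$, so $\|\mathcal C_h[g,q]\|_1\le2d\Lip(g)\|q\|_1$. If $q\in L^1(\Rd)$, then $\|\mathcal C_h[g,q]\|_1\to0$ as $h\to0$.
\item[(b)] If $Dg$ is also Lipschitz and $a=h/\sqrt2$, then every finite signed measure $q$ satisfies
\[
\|\mathcal C_h[g,q]\|_1\le2\sqrt d\,\Lip(g)\,\Theta_a(q)+2d^{3/2}\Lip(Dg)\,h\,\|q\|_1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bounds follow from \eqref{eq:ker}. If $q\in C^\infty_c$, then $q*G_h$ and its gradient converge to $q$ and $\nabla q$ in $L^1((1+|x|)dx)$. Both terms of the commutator therefore converge in $L^1$ to $\nabla\cdot(gq)$. The uniform bound extends the convergence to all $q\in L^1$.

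(b) Replace $g(x)-g(y)$ in \eqref{eq:ker} by $Dg(x)(x-y)$. The resulting change in $\mathcal C_h[g,q]$ has norm at most $\frac12\Lip(Dg)\,h\,\E|Z|^3\|q\|_1$, and $\E|Z|^3\le(3d^2)^{3/4}\le4d^{3/2}$. Since $G_h=G_a*G_a$, what remains is
\[
-h^2\sum_{k,l}\partial_lg_k(x)\,\partial_k\partial_l(q*G_h)(x)
=-h^2\int\big\langle\nabla G_a(x-y),\,Dg(x)\nabla(q*G_a)(y)\big\rangle\,dy .
\]
Its norm is at most $h^2\Lip(g)\|\nabla G_a\|_1\Theta_a(q)/a$. Finally, $\|\nabla G_a\|_1\le\sqrt d/a$ and $h^2=2a^2$.
\end{proof}

We can now prove the first main result.

\begin{theorem}[Closed-Loop Consistency]\label{thm:main}
Let Assumption \ref{as:basic} hold, and let $(X,U)$ be a random admissible pair with $\E\int_I|U_t|\,dt<\infty$. Suppose that $\mu_0$ is absolutely continuous, and that $\mu_t$ is absolutely continuous for almost every $t\in I$. Apply Algorithm \ref{alg1} to $N$ independent copies of $(X,U)$, with $h=h_N\to0$ and $Nh^d\to\infty$. Then the learned feedback is well posed for every $N$, and
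\[
\E\sup_{t\in I}\|\nu_t-\hat\rho_t\|_1\to0,\qquad \E\sup_{t\in I}\dBL(\nu_t,\mu_t)\to0 .
\]
Moreover, $\E\|\nu_t-\mu_t\|_1\to0$ at every time $t$ for which $\mu_t$ is absolutely continuous.
\end{theorem}

\begin{proof}
We may assume $h\le1$. For $R\ge1$, take a smooth $\chi_R:\Rd\to[0,1]$ that equals $1$ on $B_R$, vanishes outside $B_{2R}$, and satisfies $|\nabla\chi_R|\le2/R$. Apply Proposition \ref{prop:duhamel} to $\chi_R\hat\rho$, and use \eqref{eq:res}. This gives
\begin{align}
\sup_t\|\nu_t-\hat\rho_t\|_1\le{}&\|\mu_0-\hat\rho_0\|_1+\sum_{i=0}^m\int_I\big\|\chi_R\,\mathcal C_h[f_i,\hat q^i_t]\big\|_1dt\nonumber\\
&+2\sup_t\|(1-\chi_R)\hat\rho_t\|_1+\sum_{i=0}^m\int_I\big\|\langle\nabla\chi_R,f_i\rangle\,(\hat q^i_t*G_h)\big\|_1dt.\label{eq:four}
\end{align}

\emph{The cutoff terms.} We have $|\langle\nabla\chi_R,f_i\rangle|\le6M\one_{\{|x|\ge R\}}$. So the expectation of the second line of \eqref{eq:four} is at most
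\[
\tau(R)=\E\Big[\Big(2+6M\sum_{i=0}^m\int_I|U_{i,t}|\,dt\Big)\one_{\{\sup_t|X_t|+|Z|\ge R\}}\Big].
\]
This does not depend on $N$, and $\tau(R)\to0$ as $R\to\infty$ by dominated convergence.

\emph{The initial term.} Proposition \ref{prop:sample} gives $\E\|\hat\rho_t-\mu_t*G_h\|_1\to0$ for every $t$. Hence
\begin{equation}\label{eq:kde}
\E\|\hat\rho_t-\mu_t\|_1\to0\quad\text{whenever $\mu_t$ has a density,}
\end{equation}
and in particular at $t=0$.

\emph{The commutators.} Fix $R$ and $i$. The field $g=\chi_{3R}f_i$ is globally Lipschitz. For $|x|\le2R$,
\[
c_h^{f_i-g}(x,y)=h^{-2}\big\langle(f_i-g)(y),x-y\big\rangle G_h(x-y).
\]
This vanishes unless $|y|\ge3R$, in which case $|x-y|\ge R\ge1$ and $1+|y|\le4|x-y|$. Therefore
\[
\E\int_I\big\|\chi_R\,\mathcal C_h[f_i-g,\hat q^i_t]\big\|_1dt\le4M\,\E\big[|Z|^2\one_{\{|Z|\ge1/h\}}\big]\,\E\int_I|U_{i,t}|\,dt\longrightarrow0 .
\]
For almost every $t$ we have $\E|U_{i,t}|<\infty$ and $q^i_t\in L^1(\Rd)$. At such a time,
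\[
\E\|\mathcal C_h[g,\hat q^i_t]\|_1\le\|\mathcal C_h[g,q^i_t]\|_1+\E\|\mathcal C_h[g,\hat q^i_t-q^i_t]\|_1 .
\]
The first term tends to zero by Lemma \ref{lem:comm}(a). The second tends to zero by Proposition \ref{prop:sample}, because $|c^g_h(x,y)|\le\Lip(g)H_h(x-y)$. The left side is at most $2d\Lip(g)\E|U_{i,t}|$, so its time integral tends to zero as well.

We have shown that $\limsup_N\E\sup_t\|\nu_t-\hat\rho_t\|_1\le\tau(R)$ for every $R$. This proves the first limit, and \eqref{eq:kde} gives the last assertion. Finally, $\sup_t\dBL(\hat\rho_t,\mu_t)$ is at most $h\sqrt d$ plus the bounded Lipschitz distance between the law of $X$ and its empirical law on $C(I;\Rd)$. That distance is bounded and tends to zero almost surely, since $C(I;\Rd)$ is separable.
\end{proof}

If the sampled controls can be replayed in a simulator, the hypothesis at positive times can always be arranged. The next statement thus covers every coupling and every interpolation map with integrable controls in the transport algorithm of \cite{source}, provided $\mu_0$ has a density.

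\begin{corollary}[Arbitrary Interpolations]\label{cor:jitter}
Let $(X,U)$ be a random admissible pair with $\E\int_I|U_t|\,dt<\infty$ and with $\mu_0$ absolutely continuous. Let $X^\varepsilon$ solve \eqref{eq:sys} with the control $U$ and the initial state $X_0+\varepsilon Z'$. Train Algorithm \ref{alg1} on copies of $(X^\varepsilon,U)$, with $h\to0$ and $Nh^d\to\infty$, and start the closed loop from $\mu_0$. Then
\[
\lim_{\varepsilon\to0}\limsup_{N\to\infty}\ \E\sup_{t\in I}\dBL(\nu_t,\mu_t)=0 .
\]
\end{corollary}

\begin{proof}
Given $(X_0,U)$, the state $X^\varepsilon_t$ is the image of a nondegenerate Gaussian under a locally bi-Lipschitz homeomorphism. So it has a density, and Theorem \ref{thm:main} applies to $(X^\varepsilon,U)$. Flows preserve the total variation norm. Hence the upper limit is at most
\[
\|\mu_0*G_\varepsilon-\mu_0\|_1+\E\min\big(2,\sup_t|X^\varepsilon_t-X_t|\big),
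\]
which tends to zero with $\varepsilon$.
\end{proof}

\subsection{Rates of convergence}

\begin{assumption}\label{as:quant}
The numbers $L_i=\Lip(f_i)+\Lip(Df_i)$ are finite, with sum $L=\sum_{i=0}^mL_i$. Moreover, $\UU\subseteq[-1,1]^m$, and $|X_t|\le R$ for all $t$ almost surely.
\end{assumption}

Under this assumption, Propositions \ref{prop:res} and \ref{prop:duhamel} and Lemma \ref{lem:comm}(b) give, with $a=h/\sqrt2$,
\begin{equation}\label{eq:cert}
\sup_t\|\nu_t-\hat\rho_t\|_1\le\|\mu_0-\hat\rho_0\|_1+2\sqrt d\sum_{i=0}^mL_i\int_I\Theta_a(\hat q^i_t)\,dt+2d^{3/2}LTh .
\end{equation}
This holds for every realization of the data. The right side can be evaluated from $\mu_0$, the data and the bounds $L_i$, before the controller is run.

We say that $q\in L^1(\Rd)$ is \emph{$(s,B)$-H\"older} if $\|q(\cdot+z)-q\|_1\le B|z|^s$ for all $z$. Such functions may be discontinuous and may vanish on open sets.

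\begin{theorem}[Rates]\label{thm:rates}
Let Assumption \ref{as:quant} hold, and let $s\in(0,1]$ and $N\ge2$. Below, $C$ depends only on $d,R,s,B$.
\begin{enumerate}
\item[(a)] Suppose that every $\mu_t$ is $(s,B)$-H\"older, and that so are $q^1_t,\dots,q^m_t$ for almost every $t$. With $h=N^{-1/(2s+d)}$,
\[
\sup_t\E\|\nu_t-\mu_t\|_1\le C(1+LT)\,N^{-s/(2s+d)}.
\]
\item[(b)] Suppose only that $\mu_0$ is $(s,B)$-H\"older, and that almost every $\mu_t$ has a density $\rho_t$ with $\int\rho_t\log^+\rho_t\le B$. Draw $\log h$ uniformly from $[-\frac{\log N}{2d},-\frac{\log N}{4d}]$, independently of the data. Then
\[
\sup_t\E\,\dBL(\nu_t,\mu_t)\le\frac{C(1+LT)}{\sqrt{\log N}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $G_h\le H_h$ and $a|\nabla G_a|\le H_a$, Proposition \ref{prop:sample} bounds both $\E\|\hat\rho_t-\mu_t*G_h\|_1$ and $\E\,\Theta_a(\hat q^i_t-q^i_t)$ by $C(Nh^d)^{-1/2}$. Also $\|q*G_h-q\|_1\le B\sqrt d\,h^s$ for every $(s,B)$-H\"older $q$. So for fixed $h\le1$, \eqref{eq:cert} yields
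\begin{equation}\label{eq:bv}
\E\|\nu_t-\mu_t*G_h\|_1\le C(1+LT)\big(h^s+(Nh^d)^{-1/2}\big)+2\sqrt d\sum_iL_i\int_I\Theta_a(q^i_{t'})\,dt' .
\end{equation}

(a) We have $a\nabla(q*G_a)(x)=-\E[Z\,(q(x-aZ)-q(x))]$. For $(s,B)$-H\"older $q$, this gives
\begin{equation}\label{eq:theta}
\Theta_a(q)\le Ba^s\,\E|Z|^{1+s}\le Bd\,a^s .
\end{equation}
Insert this in \eqref{eq:bv}, and add the bound on $\|\mu_t*G_h-\mu_t\|_1$.

(b) Let $\pi$ be a probability density supported in $\overline{B_R}$, and write $\Ent(\pi)=\int\pi\log\pi$. The Cauchy--Schwarz inequality and de Bruijn's identity \cite[Section 17.7]{cover} give
\[
\Theta_a(\pi)^2\le a^2\int\frac{|\nabla(\pi*G_a)|^2}{\pi*G_a}=-a\,\frac{d}{da}\Ent(\pi*G_a).
\]
By convexity, $\Ent(\pi*G_a)\le\Ent(\pi)$. Gaussians minimize $\Ent$ for a given second moment. Therefore
\begin{equation}\label{eq:square}
\int_0^1\Theta_a(\pi)^2\,\frac{da}a\le\Ent(\pi)+\frac d2\log\big(18(1+R^2/d)\big).
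\end{equation}
For almost every $t$, the function $2\rho_t+q^i_t$ lies between $\rho_t$ and $3\rho_t$. Write it as $\lambda\pi$, with $\pi$ a probability density and $\lambda\in[1,3]$. Then $\pi\le3\rho_t$, so $\Ent(\pi)\le\log3+3B$. Moreover, $\Theta_a(q^i_t)\le3\Theta_a(\pi)+2\Theta_a(\rho_t)$. Thus \eqref{eq:square} gives $\int_0^1\Theta_a(q^i_t)^2\,da/a\le C$.

Now $\log a$ is uniform on a subinterval of $(-\infty,0)$ of length $\log N/(4d)$. By Cauchy--Schwarz, the mean of $\Theta_a(q^i_t)$ is at most $C/\sqrt{\log N}$. The quantities $h^s$, $(Nh^d)^{-1/2}$ and $\dBL(\mu_t*G_h,\mu_t)\le h\sqrt d$ are all bounded by constant multiples of negative powers of $N$. Averaging \eqref{eq:bv} over $h$ completes the proof.
\end{proof}

Neither bound involves a Lipschitz constant of a feedback. The rate in (a) is that of estimating $\mu_T$ alone, and it cannot be improved.

\begin{proposition}[Optimality of the Exponent]\label{prop:lower}
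Let $\dot x=u\in[-1,1]^d$, $T=1$, $R=\sqrt d$ and $s\in(0,1]$. There are $B,c>0$ such that, for every $N$ and every method that maps $N$ trajectories to a well-posed feedback, some law satisfying the hypotheses of Theorem \ref{thm:rates}(a) has $\E\|\nu_T-\mu_T\|_1\ge cN^{-s/(2s+d)}$.
\end{proposition}

\begin{proof}
Fix a smooth density $\rho_0$ supported in $[0,1]^d$. Let $\rho_1$ range over the densities on $\Rd$ that are supported in $[0,1]^d$ and $s$-H\"older continuous with a large fixed constant. Take $X_0\sim\rho_0$ and $X_1\sim\rho_1$ independent, and $U_t=X_1-X_0$. With $v_0=1$,
\[
q^i_t(x)=\int_{\Rd}v_i\,\rho_0(x-tv)\,\rho_1(x+(1-t)v)\,dv .
\]
The map $(x,v)\mapsto(x-tv,x+(1-t)v)$ preserves volume, and $|v_i|\le1$ where the integrand is nonzero. So the $L^1$ modulus of continuity of $q^i_t$ is at most the sum of those of $\rho_0$ and $\rho_1$. The hypotheses thus hold with a common $B$.

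The data can be simulated from $N$ samples of $\rho_1$, and $\nu_T$ is determined by the feedback. Hence $\nu_T$ is a randomized estimator of $\rho_1$. The minimax $L^1$ risk over our class of densities is at least $cN^{-s/(2s+d)}$. This classical bound follows from Assouad's lemma \cite[Section 2.7]{tsybakov}, applied to mean-zero bumps of height proportional to $h^s$ on a grid of mesh $h\asymp N^{-1/(2s+d)}$.
\end{proof}

\subsection{Other regression methods}

The sample sizes above are exponential in $d$. However, the kernel estimate can be replaced by any regressor, such as a neural network, that is trained on noisy states and smoothed afterward. The last step of the proof is an interpolation argument related to that of \cite{huang}.

\begin{theorem}[Reduction to Regression]\label{thm:box}
Assume the hypotheses of Theorem \ref{thm:rates}(a), and let $M_1=\sum_{i=1}^m\sup|f_i|$ be finite. Let $h,\delta\in(0,1]$, $Y_t=X_t+hZ$ and $u^h(t,y)=\E[U_t\mid Y_t=y]$. Let $v:I\times\Rd\to\UU$ be any Borel function whose excess regression loss satisfies
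\[
\frac1T\int_I\Big(\E|U_t-v(t,Y_t)|^2-\E|U_t-u^h(t,Y_t)|^2\Big)dt\le\delta^2 .
\]
Put $\kappa=\sqrt{\delta/(4d)}$. Then the feedback $\bar v(t,\cdot)=v(t,\cdot)*G_{\kappa h}$ is well posed. Its closed-loop marginals, started from $\mu_0$, satisfy
\[
\sup_t\|\nu_t-\mu_t\|_1\le Cd^2\Big[(1+LT)(1+B)h^s+T\Big(L+\frac{M_1}h\Big)\sqrt\delta\Big]
\]
with an absolute constant $C$.
\end{theorem}

\begin{proof}
The function $\bar v$ and its $x$-derivative are bounded, so $\bar v$ is well posed. Let $\rho^h_t=\mu_t*G_h$. As in Proposition \ref{prop:res},
\[
\partial_t\rho^h+\nabla\cdot\big(f(\cdot,\bar v)\rho^h\big)=\sum_{i=0}^m\mathcal C_h[f_i,q^i_t]+\sum_{i=1}^m\nabla\cdot\big(f_i\,\rho^h\,(\bar v_i-u^h_i)\big).
\]
By Proposition \ref{prop:duhamel}, Lemma \ref{lem:comm}(b) and \eqref{eq:theta}, the first sum and the errors $\|\rho^h_t-\mu_t\|_1$ account for the first term of the bound. It remains to estimate the second sum.

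Fix $t$ and $i$, and let $\|\cdot\|$ denote the norm of $L^2(\rho^h_t)$. Put $w=u^h_i$, $e=v_i-w$ and $\delta_t=\|e\|$. The excess loss at time $t$ equals $\E|v-u^h|^2(t,Y_t)$, so $\int_I\delta_t\,dt\le T\delta$. With $\bar Z=Z-\E[Z\mid Y_t]$, differentiation of the Gaussian weights gives
\[
\nabla w(Y_t)=-h^{-1}\E\big[U_{i,t}\bar Z\mid Y_t\big],\qquad
\nabla^2w(Y_t)=h^{-2}\E\big[(U_{i,t}-w(Y_t))\bar Z\bar Z^\top\mid Y_t\big].
\]
Hence $\|\nabla w\|\le\sqrt d/h$ and $\|\nabla^2w\|\le4d/h^2$.

For $\varphi\ge0$ and $b\in\Rd$, a shift of $Z$ and Cauchy--Schwarz give
\[
\E\big[(1+|Z|)\varphi(Y_t+hb)\big]=\E\big[(1+|Z-b|)e^{\langle b,Z\rangle-|b|^2/2}\varphi(Y_t)\big]
\le(1+\sqrt d+|b|)e^{|b|^2/2}\|\varphi\|.
\]
The right side is at most $4\sqrt d\,e^{|b|^2}\|\varphi\|$. Since $\kappa^2\le1/(4d)$, we have $\E[|Z'|^ke^{\kappa^2|Z'|^2}]\le2d^{k/2}$ for $k=0,1$. Thus
\begin{equation}\label{eq:shift}
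\E\big[(1+|Z|)\,|Z'|^k\,\varphi(Y_t+\lambda\kappa hZ')\big]\le8d^{(1+k)/2}\|\varphi\|,\qquad k=0,1,\quad 0\le\lambda\le1 .
\end{equation}
Let $\Delta=\bar v_i-w$. Then
\begin{align*}
\Delta(y)&=\E\,e(y+\kappa hZ')+\kappa h\int_0^1\E\big\langle\nabla w(y+\lambda\kappa hZ'),Z'\big\rangle\,d\lambda,\\
\nabla\Delta(y)&=(\kappa h)^{-1}\E\big[Z'e(y+\kappa hZ')\big]+\kappa h\int_0^1\E\big[\nabla^2w(y+\lambda\kappa hZ')Z'\big]\,d\lambda .
\end{align*}
By \eqref{eq:shift},
\[
\E\big[(1+|Z|)|\Delta(Y_t)|\big]\le8\sqrt d\,\delta_t+8\kappa d^{3/2},\qquad
h\,\E|\nabla\Delta(Y_t)|\le8d\,\delta_t/\kappa+32\kappa d^2 .
\]
The time integrals of these two bounds are at most $12dT\sqrt\delta$ and $32d^{3/2}T\sqrt\delta$. Finally, $\nabla\log\rho^h_t(Y_t)=-h^{-1}\E[Z\mid Y_t]$, so
\[
\|\nabla\cdot(f_i\rho^h_t\Delta)\|_1\le dL_i\,\E|\Delta(Y_t)|+\sup|f_i|\,\Big(h^{-1}\E\big[|Z||\Delta(Y_t)|\big]+\E|\nabla\Delta(Y_t)|\Big).
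\]
Integrating in $t$ and summing over $i$ gives the second term of the bound.
\end{proof}

\subsection{Singular marginals}

One might hope to remove the hypothesis on $\mu_t$ for $t>0$ in Theorem \ref{thm:main} by using anisotropic, heavy-tailed or multiscale kernels. This is impossible.

\begin{proposition}[Failure of All Convolution Kernels]\label{prop:singular}
Consider the Lipschitz system
\[
\dot x_1=u_1+u_3|x_2|,\qquad\dot x_2=u_2+u_4|x_1|,
\]
with $T=3$ and $\mu_0$ uniform on $[0,1]^2$. There are two laws of admissible pairs, with bounded controls and initial marginal $\mu_0$, that have the following property. Let $K_N$ be smooth positive probability densities such that $K_N\to\delta_0$ weakly and $\E\|\hat q^0_0*K_N-\mu_0\|_1\to0$. Use $K_N$ in place of $G_h$ in \eqref{eq:nw}. Then $\limsup_N\E\,\dBL(\nu_T,\mu_T)\ge1/8$ for at least one of the two laws.
\end{proposition}

\begin{proof}
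Let $\xi$ be uniform on $[0,1]$ and independent of $X_0$. The first law uses the controls $(-X_0,0,0)$ on $[0,1]$, then $(0,0,2,0)$ on $[1,2]$, and then $(\xi,0,0,0)$ on $[2,3]$. So $X_t=0$ on $[1,2]$, and $X_T=(\xi,0)$. The second law is obtained by exchanging the two coordinates. Let $\psi$ be the distribution function of $\xi$. It is bounded by $1$ and $1$-Lipschitz, and $\int\psi(x_1)\,d\mu_T=1/2$ for the first law.

We follow the closed loop for the first law. On $[0,1]$ only constant fields are used, so the residual in \eqref{eq:res} vanishes. Hence $\E\|\nu_1-K_N\|_1\to0$. On $[1,2]$ the feedback is constant, and the flow is $(x_1,x_2)\mapsto(x_1+2|x_2|,x_2)$.

On $[2,3]$ the residual vanishes again, and the flow has the form $(x_1,x_2)\mapsto(S(x_1,x_2),x_2)$ with $S$ increasing in $x_1$. Let $W\sim K_N$. Let $F_y$ be the distribution function of $W_1$ given $W_2=y$, and let $\tilde F_y$ be that of the convolution of this conditional law with the empirical law of $\xi$. The continuity equation holds on each horizontal line, so $\tilde F_y(S(x_1,y))=F_y(x_1)$ for almost every $y$ and all $x_1$.

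Since $K_N\to\delta_0$, we have $\E[\min(1,|W_1|)\mid W_2]\to0$ in probability. The empirical law of $\xi$ converges to the uniform law, and $\psi$ is continuous. Hence $\sup|\tilde F_{W_2}-\psi|\to0$ in probability. Therefore
\[
\E\int\psi(x_1)\,d\nu_T=\E\,F_{W_2}(W_1+2|W_2|)+o(1).
\]
Let $W_1'$ be a conditionally independent copy of $W_1$ given $W_2$. Then
\begin{align*}
\E\,F_{W_2}(W_1+2|W_2|)-\tfrac12&=\PP\big(W_1<W_1'\le W_1+2|W_2|\big)\\
&\ge\tfrac12\PP\big(|W_1|\le|W_2|,\ |W_1'|\le|W_2|\big)\ge\tfrac12\PP\big(|W_1|\le|W_2|\big)^2 .
\end{align*}
For the second law the corresponding bound is $\frac12\PP(|W_2|\le|W_1|)^2$. For each $N$, one of these two probabilities is at least $1/2$.
\end{proof}

\section{Steering to Sets using Weighted Flow Matching and Time-reversals}

For Problem \ref{prb2} the final distribution does not matter, as long as it lies near the target. The residual then need not be small. It is enough that it be \emph{nonnegative}, and we can arrange this for every finite data set by letting the kernel vary in time.

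Let $\Omega\subseteq\Rd$ be closed and nonempty. In this section controls belong to $L^2(I;\UU)$. Noising trajectories are integrated backward from time $T$ and then read forward, so they are admissible pairs ending in $\Omega$. The cost and the value function are
\[
J(\omega,u)=\int_I\ell(\omega(t),u(t))\,dt+\Psi(\omega(T)),\qquad
V(x)=\inf\{J(\omega,u):\omega(0)=x,\ \omega(T)\in\Omega\},
\]
where the infimum is over admissible pairs.

\begin{assumption}\label{as:cost}
The fields $f_i$ and the functions $\ell,\Psi$ are $C^2$. There are $L,\Lambda,\theta>0$ such that, for all $x,y\in\Rd$ and $u\in\R^m$:
\begin{enumerate}
\item $|f(x,u)-f(y,u)|\le L(1+|u|)|x-y|$;
\item $\theta|u|^2\le\ell(x,u)\le\Lambda(1+|x|+|u|^2)$ and $D^2_u\ell(x,u)\ge\theta\,\mathrm{Id}$;
\item $\Psi(x)\ge0$, $|\nabla\Psi(x)|\le\Lambda$ and $|\nabla_x\ell(x,u)|\le\Lambda$.
\end{enumerate}
\end{assumption}

The set $\{V<\infty\}$ consists of the states that can be steered to $\Omega$ at time $T$. We do not assume that $V$ is continuous there.

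\subsection{Flow matching on an arbitrary finite data set}

Fix $\varepsilon>0$ and $\beta\ge0$. Let $k:[0,\infty)\to[0,1]$ be smooth and nonincreasing, with $k=1$ on $[0,1/4]$, $k>0$ on $[0,1)$, and $k=0$ on $[1,\infty)$. Given admissible pairs $(X^j,U^j)_{j\le N}$, define
\begin{gather}
r_j(t)=\varepsilon\exp\Big(-L\int_t^T(1+|U^j_s|)\,ds\Big),\qquad
J_j(t)=\int_t^T\ell(X^j_s,U^j_s)\,ds+\Psi(X^j_T),\nonumber\\
\rho_j(t,x)=\Big(\frac{r_j(t)}\varepsilon\Big)^de^{-\beta J_j(t)}\,k\Big(\frac{|x-X^j_t|^2}{r_j(t)^2}\Big),\qquad\rho=\sum_{j=1}^N\rho_j .\label{eq:weights}
\end{gather}
The set $O=\{\rho>0\}\subset I\times\Rd$ is the union of the tubes $|x-X^j_t|<r_j(t)$. It is bounded, relatively open and independent of $\beta$. We write $O_t$ for its slice at time $t$. On $O$ we use the feedback
\begin{equation}\label{eq:cone}
\hat u(t,x)=\frac{\sum_j\rho_j(t,x)\,U^j_t}{\rho(t,x)},
\end{equation}
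which is smooth in $x$ and $\UU$-valued. Its values outside $O$ will not matter. Apart from the data, it uses only the bound $L$ on the dynamics.

\begin{algorithm}
\caption{Weighted Flow Matching through Time Reversal}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{Input:} target $\Omega$, tolerance $\varepsilon$, weight $\beta$ and Lipschitz bound $L$.
\State Generate $N$ admissible pairs backward from $\Omega$, using randomized controls or the PMP system.
\State Compute the weights \eqref{eq:weights}.
\State For $(t,x)\in O$, obtain $\hat u(t,x)$ by solving $\min_u\sum_j\rho_j(t,x)|U^j_t-u|^2$.
\State \textbf{Output:} the closed loop $\dot x=f(x,\hat u(t,x))$.
\end{algorithmic}
\end{algorithm}

The best cost that the data exhibit near $x$ is
\[
V_N(x)=\min\{J_j(0):|x-X^j_0|\le r_j(0)/2\},
\]
with $\min\emptyset=\infty$. Put $\Gamma(c)=\exp\big(L(T+\sqrt{Tc/\theta})\big)$. Coercivity of $\ell$ and Cauchy--Schwarz give
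\begin{equation}\label{eq:radius}
J_j(0)\le c\quad\Longrightarrow\quad r_j(0)\ge\varepsilon/\Gamma(c).
\end{equation}

\begin{theorem}[Guarantee for Every Finite Data Set]\label{thm:sound}
Let Assumption \ref{as:cost} hold, and let $(X^j,U^j)_{j\le N}$ be any admissible pairs with $X^j_T\in\Omega$.
\begin{enumerate}
\item[(a)] For almost every $x\in O_0$, the closed loop of \eqref{eq:cone} has a unique solution on $I$ starting at $x$. Its graph stays in $O$. In particular, it ends at distance less than $\varepsilon$ from $\Omega$.
\item[(b)] Let $\hat J(x)$ be the cost of this solution. For all $c,\eta>0$,
\[
\leb\big\{x:V_N(x)\le c,\ \hat J(x)>V_N(x)+\Lambda(T+1)\varepsilon+\eta\big\}\le N\leb(B_1)\,(\varepsilon\Gamma(c))^d\,e^{-\beta\eta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The sign of the residual.} Let $\lambda_j=L(1+|U^j_t|)$ and $\ell_j=\ell(X^j_t,U^j_t)$, so that $\dot r_j=\lambda_jr_j$ and $\dot J_j=-\ell_j$. The function $z_j=|x-X^j_t|^2/r_j^2$ satisfies
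\[
\partial_tz_j+\langle f(x,U^j_t),\nabla z_j\rangle=\frac2{r_j^2}\Big(\big\langle x-X^j_t,\,f(x,U^j_t)-f(X^j_t,U^j_t)\big\rangle-\lambda_j|x-X^j_t|^2\Big)\le0 .
\]
Since $k'\le0$ and $|\nabla\cdot f(\cdot,U^j_t)|\le d\lambda_j$, it follows that
\[
\partial_t\rho_j+\nabla\cdot\big(f(\cdot,U^j_t)\rho_j\big)\ge\big(d\lambda_j+\beta\ell_j+\nabla\cdot f(\cdot,U^j_t)\big)\rho_j\ge\beta\ell_j\rho_j .
\]
Put $b(t,x)=f(x,\hat u(t,x))$. As $f$ is affine in $u$, we have $b\rho=\sum_jf(\cdot,U^j_t)\rho_j$. So for almost every $t$ and every $x\in O_t$,
\begin{equation}\label{eq:sign}
\partial_t\rho+\nabla\cdot(b\rho)\ge\beta\sum_j\ell_j\rho_j\ge0 .
\end{equation}

\emph{Proof of (a).} The field $b$ is $C^1$ in $x$. On compact subsets of $O$, both $b$ and $D_xb$ are bounded by integrable functions of $t$. Each $x\in O_0$ thus has a unique maximal solution $\Phi_t(x)$ in $O$. Let $S_t$ be the open set of points whose solution exists on $[0,t]$. On $S_t$ the map $\Phi_t$ is injective and $C^1$, with Jacobian determinant
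\[
\mathcal J_t(x)=\exp\int_0^t(\nabla\cdot b)(s,\Phi_s(x))\,ds .
\]
By \eqref{eq:sign},
\begin{equation}\label{eq:mono}
\frac d{dt}\log\big(\rho(t,\Phi_t(x))\,\mathcal J_t(x)\big)\ge\beta\sum_j\ell_j\,\frac{\rho_j}\rho(t,\Phi_t(x))\ge0 .
\end{equation}
Hence $\rho(0,x)\le\rho(t,\Phi_t(x))\mathcal J_t(x)$. A change of variables now gives
\[
\int_I\int_{S_t}\rho(0,x)\,\Big|\frac d{dt}\log\rho(t,\Phi_t(x))\Big|\,dx\,dt\le\int_O\big(|\partial_t\rho|+|b||\nabla\rho|\big)\,dy\,dt .
\]
The right side is finite. Indeed, $O$ and $\nabla\rho$ are bounded, and $|\partial_t\rho|+|b|\le C(1+\max_j|U^j_t|^2)$ on all of $O$.

It follows that, for almost every $x\in O_0$, the function $\log\rho(t,\Phi_t(x))$ is bounded on its whole interval of existence. The graph of the solution then stays in a set $\{\rho\ge c'\}$ with $c'>0$, which is a compact subset of $O$. So the solution exists on $I$. By local uniqueness in $O$, it is the only solution from $x$, however $\hat u$ is extended outside $O$.

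\emph{Proof of (b).} Where $\rho_j(t,y)>0$ we have $|y-X^j_t|<\varepsilon$. Convexity of $\ell$ in $u$ therefore gives
\[
\sum_j\ell_j\frac{\rho_j}\rho(t,y)\ge\ell(y,\hat u(t,y))-\Lambda\varepsilon .
\]
Similarly, $\rho(T,y)\le e^{-\beta(\Psi(y)-\Lambda\varepsilon)}n(y)$, where $n(y)$ is the number of indices $j$ with $|y-X^j_T|<\varepsilon$. Integrating \eqref{eq:mono} over $I$, we get for $x\in S_T$
\[
\rho(0,x)\,e^{\beta(\hat J(x)-\Lambda(T+1)\varepsilon)}\le n(\Phi_T(x))\,\mathcal J_T(x).
\]
The integral of the right side over $S_T$ is at most $\int n=N\leb(B_1)\varepsilon^d$. If $V_N(x)\le c$, then $\rho(0,x)\ge\Gamma(c)^{-d}e^{-\beta V_N(x)}$ by \eqref{eq:radius}. On the set in (b), the left side is thus at least $\Gamma(c)^{-d}e^{\beta\eta}$. Markov's inequality completes the proof.
\end{proof}

It remains to show that noising produces data with $V_N\le V+\eta$. We will verify the following property of the sampled pair $(X,U)$:
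\begin{equation}\label{eq:dense}
\PP\big(|X_0-x|<\delta,\ J(X,U)<V(x)+\delta\big)>0\qquad\text{whenever }V(x)<\infty\text{ and }\delta>0 .
\end{equation}
This involves only the support of the sampling law. In particular, we do not need to know whether normal extremals reach a set of full measure.

\subsection{Randomized controls and PMP extremals}

We consider the three noising schemes of \cite{source}, with the control set $\UU$. In forward time, the normal PMP system is
\begin{equation}\label{eq:pmp}
\begin{gathered}
\dot\omega=f(\omega,u),\qquad\dot p=-D_xf(\omega,u)^\top p-\nabla_x\ell(\omega,u),\\
u=\alpha(\omega,p):=\arg\min_{v\in\UU}\big[\langle p,f(\omega,v)\rangle+\ell(\omega,v)\big].
\end{gathered}
\end{equation}

\begin{enumerate}
\item[(R)] \emph{Randomized controls.} Draw $X_T$ from a law with support $\Omega$. Let $U_t$ be the metric projection onto $\UU$ of $W_{T-t}$, where $W$ is an independent Brownian motion in $\R^m$.
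\item[(F)] \emph{Fixed end-point extremals.} Draw $(\omega(T),p(T))$ from a law with support $\Omega\times\Rd$, and solve \eqref{eq:pmp} backward.
\item[(V)] \emph{Variable end-point extremals.} Here $\Omega=\Rd$. Draw $\omega(T)$ from a law with full support, set $p(T)=\nabla\Psi(\omega(T))$, and solve \eqref{eq:pmp} backward.
\end{enumerate}
In (F) and (V), a draw is discarded if its solution does not exist on all of $I$. The event in \eqref{eq:dense} is understood to include that the draw is kept.

\begin{proposition}\label{prop:dense}
Under Assumption \ref{as:cost}, each of the schemes (R), (F) and (V) satisfies \eqref{eq:dense}.
\end{proposition}

\begin{proof}
We use the facts collected in Proposition \ref{prop:oc}. Let $V(x)<\infty$, let $(\omega^*,u^*)$ be a minimizer from $x$, and put $y=\omega^*(T)$.

(R) Wiener measure has full support in $L^2(I;\R^m)$, and pointwise projection maps this space continuously onto $L^2(I;\UU)$. So $(y,u^*)$ lies in the support of the law of $(X_T,U)$. The initial state and the cost are continuous functions of $(X_T,U)$, and \eqref{eq:dense} follows.

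For the other two schemes, recall that the right side of \eqref{eq:pmp} is locally Lipschitz. The terminal data whose solutions exist on $I$ therefore form an open set. On this set, the initial state and the cost are locally Lipschitz functions of the terminal data. It suffices to find one extremal in the support that satisfies the two strict inequalities in \eqref{eq:dense}.

(V) The minimizer $(\omega^*,u^*)$ is such an extremal.

(F) Now the minimizer may be abnormal. Instead, minimize $J(\omega,u)+A|\omega(0)-x|^2$ over the admissible pairs with $\omega(T)=y$. Comparison with $(\omega^*,u^*)$ shows that a minimizer satisfies $J(\omega,u)\le V(x)$ and $|\omega(0)-x|^2\le V(x)/A$. Its initial point is free, so it solves \eqref{eq:pmp} for some $p(T)\in\Rd$. Take $A>V(x)/\delta^2$.
\end{proof}

This gives the second main result.

\begin{theorem}[Steering and Near Optimality by Noising]\label{thm:opt}
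Let Assumption \ref{as:cost} hold, and run Algorithm \ref{alg2} on $N$ independent draws from (R), (F) or (V). Let $D\subseteq\{V<\infty\}$ be compact, and let $\varepsilon,\eta>0$. There are $C,c_0>0$, independent of $N$ and $\beta$, such that with probability at least $1-Ce^{-c_0N}$ the following hold for all $\beta\ge0$.
\begin{enumerate}
\item[(a)] For almost every $x\in D$, the closed loop has a unique solution on $I$, and this solution ends at distance less than $\varepsilon$ from $\Omega$.
\item[(b)] $\leb\{x\in D:\hat J(x)>V(x)+\Lambda(T+1)\varepsilon+2\eta\}\le CNe^{-\beta\eta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $V$ is lower semicontinuous. So for each $x\in D$ we can choose $\delta_x>0$ with
\[
\delta_x\le\min\Big(1,\ \frac\eta2,\ \frac\varepsilon{4\Gamma(V(x)+1)}\Big),\qquad V>V(x)-\frac\eta2\ \text{ on }B(x,\delta_x).
\]
Finitely many of these balls, with centers $x_1,\dots,x_n$, cover $D$. By Proposition \ref{prop:dense}, each of the $n$ events \eqref{eq:dense} for $(x_l,\delta_{x_l})$ has probability at least some $c_0>0$. With probability at least $1-ne^{-c_0N}$, each of them is realized by one of the draws.

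Suppose this happens. Let $x\in B(x_l,\delta_{x_l})$, and let $j$ be a draw realizing the $l$-th event. Then $J_j(0)\le V(x_l)+1$, so \eqref{eq:radius} gives $|x-X^j_0|<2\delta_{x_l}\le r_j(0)/2$. Hence $x\in O_0$, and
\[
V_N(x)\le J_j(0)<V(x_l)+\eta/2<V(x)+\eta .
\]
Also $V_N\le c:=1+\max_lV(x_l)$ on $D$. Both claims now follow from Theorem \ref{thm:sound}.
\end{proof}

By the Borel--Cantelli lemma, almost surely both conclusions hold for all large $N$. For variable end-point problems we can also bound the number of extremals required.

\begin{corollary}[Sample Size for Variable End-point Problems]\label{cor:size}
Under Assumption \ref{as:cost}, use scheme (V) with a terminal density that is bounded away from zero on compact sets. For every compact $D\subset\Rd$ there is $C$ with the following property. If $\varepsilon,\gamma\in(0,1/2)$ and
\[
N\ge C\varepsilon^{-d}\log\frac1{\varepsilon\gamma},\qquad\beta\ge\frac1\varepsilon\log\frac{CN}\gamma,
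\]
then, with probability at least $1-\gamma$, we have $V\le\hat J\le V+C\varepsilon$ on $D$ outside a set of measure at most $\gamma$.
\end{corollary}

\begin{proof}
With a free end-point, $V$ is a finite infimum of continuous functions of $x$. It is also lower semicontinuous, hence continuous. By Proposition \ref{prop:oc}(a), the set $E$ of end-points of minimizers starting in $D$ is compact. The initial state and the cost of an extremal are Lipschitz functions of its end-point on a neighborhood of $E$.

Put $c=1+\max_DV$. There is thus $\kappa>0$, independent of $\varepsilon$, with the following property. If $X^j_T$ is within $\kappa\varepsilon$ of the end-point of a minimizer from $x\in D$, then the draw is kept, and
\[
J_j(0)\le V(x)+\varepsilon,\qquad|X^j_0-x|\le\frac{\varepsilon}{2\Gamma(c)}.
\]
In that case $V_N(x)\le V(x)+\varepsilon$ by \eqref{eq:radius}. Cover $E$ by $O(\varepsilon^{-d})$ balls of radius $\kappa\varepsilon/2$ centered in $E$. Each has probability at least a constant times $\varepsilon^d$. For the stated $N$, a union bound shows that all of them are hit with probability at least $1-\gamma$. Now apply Theorem \ref{thm:sound} with $\eta=\varepsilon$. The inequality $V\le\hat J$ holds because closed-loop trajectories are admissible.
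\end{proof}

\section{Examples}

\subsection{An averaged flow without uniqueness}

Let $m=d$, $\UU=\Rd$ and $T=1$, and suppose $f_1,\dots,f_d$ are linearly independent everywhere. Let $X_0$ have a compactly supported density, and put $X_t=(1-2t)X_0$, with the corresponding control. The unconstrained Gaussian version is a known example of non-uniqueness; see \cite{ch}. The averaged closed loop is $\dot x=-2x/(1-2t)$ on the support of $\mu_t$. All these trajectories meet at the origin at time $1/2$, and each can continue along any of the others. Yet $\mu_t$ has a density for $t\ne1/2$. By Theorem \ref{thm:main}, the learned closed loops are well posed and $\nu_1\to\mu_1$ in total variation.

\subsection{A regression function that cannot be learned uniformly}

Consider $\dot x_1=(2+\sin x_2)u$, $\dot x_2=0$, with $X_0$ uniform on $[0,1]^2$. Use the control $g(x_2)$, where $g:[0,1]\to\{-1,1\}$ is any Borel function. The data reveal only $N$ values of $g$. If $g$ has independent random signs on $2N$ equal intervals, every estimator of $g$ has mean squared error at least $1/2$. On the other hand, all the densities $\rho_t$ are bounded by $1$. Theorem \ref{thm:rates}(b) therefore gives a closed-loop error that tends to zero uniformly in $g$.

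\subsection{The Martinet system}

Consider $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=\frac12x_2^2u_1$, which has singular curves. In the experiment of \cite{source}, the learned trajectories approached a curve instead of the origin. Take $\UU=\{|u|\le1\}$, $\Omega=\{0\}$, $\ell=|u|^2$ and $\Psi=0$. The trajectories that end at the origin remain in a bounded set. Cutting off the fields far from this set gives Assumption \ref{as:cost} and changes neither $V$ nor the dynamics in $O$. The steerable set $\{V<\infty\}$ is compact. By Theorem \ref{thm:opt}, almost surely finitely many draws from (R) or (F) suffice to bring almost every point of it within $\varepsilon$ of the origin.

\subsection{The null set cannot be removed}

Let $\dot x=u\in[-1,1]$, $T=3/2$, $\Omega=\{-1,1\}$ and $\varepsilon<1$. Every point of $D=[-5/2,5/2]$ is steerable, but the two ends of $D$ can only reach different components of the $\varepsilon$-neighborhood of $\Omega$. So no continuous flow map sends all of $D$ into that neighborhood. Thus ``almost every'' cannot be replaced by ``every'' in Theorem \ref{thm:sound}(a).

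\section{Conclusion and Future Outlook}

Guarantees for flow matching under control constraints do not require the averaged flow to be unique. For measure transport with absolutely continuous marginals, the kernel density estimate solves the learned continuity equation up to a commutator that tends to zero. For steering, a kernel that widens along each trajectory makes the residual nonnegative. Under Assumption \ref{as:cost} this yields almost-everywhere steering to a neighborhood of the target from finitely many samples. Cost weights then extend the optimality of PMP noising to nonlinear systems, in the approximate sense of Theorem \ref{thm:opt}.

Several \textbf{open questions} remain. Proposition \ref{prop:singular} concerns convolution kernels only, and we do not know whether some other model-free method is consistent whenever $\mu_0$ has a density. We do not know whether the logarithmic rate in Theorem \ref{thm:rates}(b) is sharp. The constants in Theorem \ref{thm:opt} are not explicit, and the tubes it uses are exponentially thin in $LT$. Finally, our steering results concern a finite horizon and a neighborhood of the target. They do not assert Lyapunov stability or robustness to measurement noise.

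\appendix
\section{Appendix}

We record three standard facts in the form used above.

\begin{proposition}[Stability in Total Variation]\label{prop:duhamel}
Let $b$ be the closed-loop field of a well-posed feedback, with flow $\Phi_t$. Let $\sigma$ be regular with $\sigma_0\in L^1$, and put $r=\partial_t\sigma+\nabla\cdot(b\sigma)$. For every finite measure $\nu_0$,
\[
\|(\Phi_t)_\#\nu_0-\sigma_t\|_1\le\|\nu_0-\sigma_0\|_1+\int_0^t\|r_s\|_1\,ds .
\]
\end{proposition}

\begin{proof}
By Liouville's formula for locally Lipschitz fields (see \cite{ac}), the Jacobian determinant of $\Phi_t$ is $\mathcal J_t(x)=\exp\int_0^t(\nabla\cdot b)(s,\Phi_s(x))\,ds$ for almost every $x$. The chain rule gives, for almost every $x$,
\[
\sigma_t(\Phi_t(x))\mathcal J_t(x)-\sigma_0(x)=\int_0^tr_s(\Phi_s(x))\mathcal J_s(x)\,ds .
\]
Integrate absolute values and change variables. This gives $\|\sigma_t-(\Phi_t)_\#\sigma_0\|_1\le\int_0^t\|r_s\|_1ds$. It remains to note that $\|(\Phi_t)_\#(\nu_0-\sigma_0)\|_1=\|\nu_0-\sigma_0\|_1$.
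\end{proof}

\begin{proposition}[Sampling Error]\label{prop:sample}
Let $(\xi_j,w_j)$ be independent copies of a random pair $(\xi,w)\in\Rd\times\R$ with $\E|w|<\infty$. For $h\le1$, let $c_h$ be a measurable scalar or vector kernel with $|c_h(x,y)|\le H_h(x-y)$. Put
\[
e_N=\E\int\Big|\frac1N\sum_{j=1}^Nw_jc_h(x,\xi_j)-\E[wc_h(x,\xi)]\Big|\,dx .
\]
If $|w|\le A$ and $w=0$ on $\{|\xi|>A\}$, then $e_N\le C(d,A)(Nh^d)^{-1/2}$. In general, $e_N\to0$ whenever $Nh^d\to\infty$.
\end{proposition}

\begin{proof}
In the bounded case, estimate the mean deviation at each $x$ by the standard deviation. Then apply Cauchy--Schwarz with the weight $(1+|x|)^{d+1}$:
\[
e_N\le\frac{C(d)}{\sqrt N}\Big(\E\,w^2\int(1+|x|)^{d+1}H_h(x-\xi)^2\,dx\Big)^{1/2}\le\frac{C(d,A)}{\sqrt{Nh^d}} .
\]
In general, replace $w$ by $w\one_{\{|w|\le A,\,|\xi|\le A\}}$. This changes $e_N$ by at most $4d\,\E[|w|\one_{\{\max(|w|,|\xi|)>A\}}]$, which tends to zero as $A\to\infty$.
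\end{proof}

\begin{proposition}[Facts from Optimal Control]\label{prop:oc}
Let Assumption \ref{as:cost} hold.
\begin{enumerate}
\item[(a)] Any sequence of admissible pairs with bounded cost, and with bounded initial or terminal points, has a subsequence along which the trajectories converge uniformly and the controls converge weakly in $L^2$. The limit is admissible, and its cost is at most the lower limit of the costs. Hence $V$ is lower semicontinuous and is attained where finite, and the penalized problem in Proposition \ref{prop:dense} has a minimizer. The trajectory and the cost depend continuously on the control, in the $L^2$ norm, and on either end-point.
\item[(b)] The map $\alpha$ is well defined and locally Lipschitz.
\item[(c)] Minimizers of the penalized problem solve \eqref{eq:pmp}. If $\Omega=\Rd$, minimizers for $V$ solve \eqref{eq:pmp} with $p(T)=\nabla\Psi(\omega(T))$.
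\end{enumerate}
\end{proposition}

\begin{proof}
(a) The controls are bounded in $L^2$. By Gronwall's inequality, the trajectories are bounded and equicontinuous. Extract $u_n\rightharpoonup u$ and $\omega_n\to\omega$. The set $L^2(I;\UU)$ is weakly closed, and the integral equation passes to the limit because $f$ is affine in $u$. We have $|\ell(\omega_n,u_n)-\ell(\omega,u_n)|\le\Lambda|\omega_n-\omega|$. The functional $v\mapsto\int_I\ell(\omega,v)\,dt$ is convex, and it is continuous on $L^2$ by the growth bound. This gives lower semicontinuity of the cost under weak convergence and continuity under strong convergence. The remaining claims follow by the direct method and uniqueness of trajectories.

(b) Let $\mathcal H(z,v)=\langle p,f(x,v)\rangle+\ell(x,v)$, where $z=(x,p)$. It is strongly convex in $v$, so it has a unique minimizer in $\UU$. Adding the variational inequalities at $z$ and $z'$ gives
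\[
\theta|\alpha(z)-\alpha(z')|\le\big|\nabla_v\mathcal H(z,\alpha(z))-\nabla_v\mathcal H(z',\alpha(z))\big| .
\]
Thus $\alpha$ is continuous. Since $\nabla_v\mathcal H$ is $C^1$, it is locally Lipschitz.

(c) Let $(\omega,u)$ be a minimizer, and let $p$ solve the linear adjoint equation in \eqref{eq:pmp} along it. Impose $p(0)=-2A(\omega(0)-x)$ in the penalized problem, and $p(T)=\nabla\Psi(\omega(T))$ in the free end-point problem. Convexity and quadratic growth give $|\nabla_u\ell|\le C(1+|u|)$ on bounded sets of states. So for $v\in L^2(I;\UU)$ we may differentiate the objective along $u+s(v-u)$ at $s=0^+$. An integration by parts against $p$ removes the variation of the trajectory and leaves
\[
\int_I\big\langle\nabla_v\mathcal H(\omega,p,u),\,v-u\big\rangle\,dt\ge0 .
\]
Since $v$ is arbitrary and $\mathcal H$ is convex in the control, $u=\alpha(\omega,p)$ almost everywhere.
\end{proof}

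\end{document}
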